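# A Simple Asymptotic Approximation Scheme for Bin Packing with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *bin packing with rejection*, each of $n$ items is either packed into a unit bin or rejected at a given cost, and one minimizes the number of bins plus the total rejection cost. Bein, Correa and Han proved that this problem has an asymptotic polynomial time approximation scheme with running time $n^{O(\epsilon^{-2})}$. We give a short, self-contained proof of their theorem. The algorithm guesses a division of the items into $O(\epsilon^{-2})$ sorted lists and computes a shortest path. It rounds neither sizes nor costs, solves no linear program, and calls no other approximation scheme. Its additive error is an absolute constant. The argument extends to variable-sized bins, where a bin costs its size and the largest size is 1.

## 1 Introduction

Bin packing asks for the fewest unit bins that hold a given list of items. If items may be refused for a fee, an algorithm must decide what to pack as well as how to pack it. We show that one elementary dynamic program can make both decisions.

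Formally, the input is a list $L$ of $n\ge 2$ items, where item $i$ has size $s_i\in(0,1]$ and rejection cost $r_i\ge 0$. (Items of size zero, if allowed, can share one extra bin.) For $X\subseteq L$, write $s(X)$ for its total size and $r(X)$ for its total rejection cost. A solution packs a set $A$ of *accepted* items into unit bins, and costs the number of bins plus $r(L\setminus A)$. We write $OPT=OPT_p+OPT_r$, where the two terms are the packing cost and the rejection cost of an optimal solution. An *asymptotic polynomial time approximation scheme* (APTAS) finds, for each fixed $\epsilon>0$, a solution of cost at most $(1+\epsilon)OPT+f(\epsilon)$ in polynomial time. Running times count arithmetic operations and comparisons.

The problem was introduced by Dósa and He [4]. The first APTAS is due to Epstein [5]. It rounds the rejection costs, enumerates packings of the large items, and assigns the small items by linear programming. Bein, Correa and Han [1] obtained cost $(1+O(\epsilon))OPT+O(\epsilon^{-2})$ in time $n^{O(\epsilon^{-2})}$. They round the rejection costs to $O(\epsilon^{-1}\log n)$ values, guess the cost rejected at each value by a method of Chekuri and Khanna, and pack the remaining items with the scheme of Karmarkar and Karp [10]. Later, Epstein and Levin [6] gave an asymptotic fully polynomial scheme based on column generation. Rothvoß [12] gave a randomized algorithm of cost $OPT+O(\log^2 OPT)$ based on discrepancy theory. These last two algorithms avoid a dependence on $\epsilon$ in the exponent of $n$, but require solving and rounding a configuration linear program.

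To *guess* an object will mean to try all its possible values and keep the cheapest solution found.

**Our contribution.** We reprove the main theorem of [1] without invoking any earlier result. In time $n^{O(\epsilon^{-2})}$ we find a solution of cost at most $(1+4\epsilon)OPT+4$, for every integer $1/\epsilon\ge2$. The proof has three steps: i) If the items are arranged in a few lists and may only be packed from the fronts of the lists, the best solution is a shortest path. ii) For suitable lists, accepting a prefix of each list incurs no more rejection cost than the optimum does. iii) These prefixes can be packed, front first, into the bins of the optimum and a few more.

The tools are classical. Step i) uses the dynamic program for packing items of few distinct sizes, as in Hochbaum and Shmoys [9], with positions in lists taking the place of multiplicities. Step ii) uses Dantzig's greedy rule for the knapsack problem [3]. Step iii) uses the linear grouping argument of Fernandez de la Vega and Lueker [8].

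The closest earlier arguments concern maximization problems. Borodin, Pankratov and Salehi-Abari [2] combine linear grouping with dynamic programming to maximize the number of packed items. Guessing the linear grouping of an unknown optimal selection is also a known idea, described by Fairstein, Kulik and Shachnai [7, Section 1.4]. There the guess is followed by an approximate selection under several knapsack constraints, and then by a bin packing algorithm.

As observed in [1], losing even an $\epsilon$ fraction of $r(A)$ is too much for our problem, since $r(A)$ can far exceed $OPT$. Our point is that, once the grouping is guessed, prefixes lose nothing, and a single shortest path selects and packs large and small items together.

## 2 An APTAS for bin packing with rejection

We begin with a restricted problem that can be solved exactly.

**Definition 1.** Let $L$ be partitioned into lists $L_0,\dots,L_h$, some possibly empty. A solution is *ordered* if it arises as follows. The bins are filled one after another, each removing zero or more items from the front of each list. All items left at the end are rejected.

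**Lemma 1.** *Given $L_0,\dots,L_h$ with $h\ge1$, a cheapest ordered solution can be found in time $n^{O(h)}$.*

*Proof.* Form an acyclic digraph with a sink $t$ and a vertex for each integer vector $u=(u_0,\dots,u_h)$ with $0\le u_j\le |L_j|$. Let $X(u)$ consist of the first $u_j$ items of $L_j$, for all $j$. Draw an arc of length 1 from $u$ to $v$ whenever $X(u)\subsetneq X(v)$ and $s(X(v)\setminus X(u))\le1$. Draw an arc of length $r(L\setminus X(u))$ from each $u$ to $t$. The paths from the zero vector to $t$ are exactly the ordered solutions without empty bins, and length equals cost. The graph has at most $(n+1)^{h+1}+1$ vertices. $\square$

Let $1/\epsilon\ge 2$ be an integer and put $h=\epsilon^{-2}$. An item is *small* if its size is at most $\epsilon$, and *large* otherwise.

**Our algorithm.**

1. Let $L_0$ list the small items by non-increasing ratio $r_i/s_i$.
2. Sort the large items by non-increasing size, and guess a division of this sequence into $h$ consecutive, possibly empty, blocks. Let $L_j$ list the items of the $j$th block by non-increasing rejection cost.
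3. Output a cheapest ordered solution for $L_0,\dots,L_h$.

### 2.1 Guessing the blocks

For the analysis, fix an optimal solution. Let $A$ be its accepted set and $m=OPT_p$ its number of bins. Write $A_j=A\cap L_j$.

The set $A$ has at most $m/\epsilon$ large items. Some guess in step 2 divides them among the blocks as evenly as possible, with the larger shares first. From now on we consider this guess. It satisfies

$$\epsilon m+1\ \ge\ |A_1|\ \ge\ |A_2|\ \ge\ \dots\ \ge\ |A_h|. \tag{1}$$

### 2.2 The packed list

For $j\ge1$, let $P_j$ consist of the first $|A_j|$ items of $L_j$. Let $P_0$ be the shortest prefix of $L_0$ of total size at least $s(A_0)$. Then

$$s(A_0)\le s(P_0)\le s(A_0)+\epsilon. \tag{2}$$

We will accept $P=P_0\cup\dots\cup P_h$ in place of $A$.

**Lemma 2.** $r(L\setminus P)\le OPT_r$.

*Proof.* It suffices to show that $r(P_j)\ge r(A_j)$ for every $j$. For $j\ge1$, this holds because $P_j$ consists of the $|A_j|$ most expensive items of $L_j$. For $j=0$, we may assume $A_0\neq\emptyset$. Let $\rho$ be the ratio $r_i/s_i$ of the last item of $P_0$. By the order of $L_0$ and by (2),

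$$r(P_0\setminus A_0)\ \ge\ \rho\, s(P_0\setminus A_0)\ \ge\ \rho\, s(A_0\setminus P_0)\ \ge\ r(A_0\setminus P_0). \qquad\square$$

### 2.3 Analysis

Recall that Next Fit packs a sequence in order, opening a new unit bin whenever the next item does not fit in the current one. Any two consecutive bins together hold more than 1, so a sequence of total size $V$ uses at most $2V+1$ bins.

**Lemma 3.** *Some ordered solution accepts exactly $P$ and uses at most $(1+4\epsilon)m+4$ bins.*

*Proof.* For each bin $B$ of the optimal solution in turn, fill a new bin $B'$ as follows.

- (a) For $j=1,\dots,h-1$, take the next $|B\cap L_j|$ items of $P_{j+1}$, or all remaining ones if there are fewer.
- (b) Take the next items of $P_0$ until one does not fit or none remain.

No item of $L_{j+1}$ is larger than any item of $L_j$. Hence the items taken in (a) fit in $B'$ and leave room at least $s(B\cap L_0)$. Over all $m$ bins, step (a) offers $|A_j|\ge|A_{j+1}|$ places to $P_{j+1}$. Thus $P_2,\dots,P_h$ are packed completely.

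If part of $P_0$ remains, then step (b) left less than $\epsilon$ room in every $B'$. So each $B'$ received small items of total size at least $s(B\cap L_0)-\epsilon$, and together they received at least $s(A_0)-\epsilon m$. By (2), the remainder of $P_0$ has size at most $\epsilon(m+1)$.

Finally, pack $P_1$ and then the remainder of $P_0$ into new bins by Next Fit. By (1), their total size is

$$V\le(\epsilon m+1)+\epsilon(m+1)\le 2\epsilon m+\tfrac32,$$

so at most $4\epsilon m+4$ bins are added. Every bin took its items from the fronts of the lists, so the solution is ordered. $\square$

**Theorem 1.** *For every integer $1/\epsilon\ge2$, the algorithm runs in time $n^{O(\epsilon^{-2})}$ and returns a solution of cost at most*

$$(1+4\epsilon)OPT_p+OPT_r+4.$$

*In particular, bin packing with rejection has an APTAS with running time $n^{O(\epsilon^{-2})}$.*

*Proof.* There are at most $(n+1)^{h-1}$ guesses, and each takes time $n^{O(h)}$ by Lemma 1. For the guess of Section 2.1, Lemmas 2 and 3 give an ordered solution within the stated bound, and step 3 finds one at least as cheap. To obtain ratio $1+\eta$ for a given $\eta\in(0,1]$, take $1/\epsilon=\lceil4/\eta\rceil$. $\square$

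## 3 An APTAS for variable-sized bin packing with rejection

Now the input also contains a finite set $\mathcal B\subset(0,1]$ of bin sizes with $1\in\mathcal B$, as in [1, 11]. Each size is available in unlimited supply, and a bin costs its size. Lemma 1 still holds, with an extra factor $|\mathcal B|$ in the running time: give the arc from $u$ to $v$ the length of the smallest bin that holds $X(v)\setminus X(u)$.

Two standard adjustments are needed. We lower the threshold for small items to $\epsilon^2$, so that they are small relative to the bins that matter (compare Murgolo [11]). We also group each dyadic range of sizes separately, in the spirit of the geometric grouping of [10].

Let $\epsilon=2^{-\ell}$ for an integer $\ell\ge1$. The algorithm becomes the following.

1. Let $L_0$ list the items of size at most $\epsilon^2$ by non-increasing ratio $r_i/s_i$.
2. For $c=1,\dots,2\ell$, let $K_c$ be the class of items with size in $(2^{-c},2^{1-c}]$. Sort $K_c$ by non-increasing size and guess a division into $1/\epsilon$ consecutive, possibly empty, blocks. List each block by non-increasing rejection cost.
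3. Output a cheapest ordered solution for these $2\ell/\epsilon+1$ lists.

**Theorem 2.** *Suppose that each bin costs its size and that the largest size is 1. For $\epsilon=2^{-\ell}$ with integer $\ell\ge1$, this algorithm runs in time $|\mathcal B|\,n^{O(\epsilon^{-1}\log\epsilon^{-1})}$ and returns a solution of cost at most*

$$(1+14\epsilon)OPT_p+OPT_r+10.$$

*Proof.* There are at most $(n+1)^{2\ell/\epsilon}$ guesses, so the running time follows from Lemma 1.

Take an optimal solution with accepted set $A$. Regard each of its bins of size at most $\epsilon$ as a single item of that size, and repack these into unit bins by Next Fit. Every new bin but the last is filled above $1-\epsilon$, and $1/(1-\epsilon)\le1+2\epsilon$. We obtain a packing of $A$ into $m$ bins, all larger than $\epsilon$, whose cost $C$ satisfies

$$s(A)\le C\le(1+2\epsilon)OPT_p+1,\qquad m\le C/\epsilon .$$

Consider a guess that divides each $A\cap K_c$ among the blocks of $K_c$ as evenly as possible, with the larger shares first. Define the prefixes and their union $P$ as in Section 2.2. Then (2) holds with $\epsilon^2$ in place of $\epsilon$, and Lemma 2 holds with the same proof.

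Apply the construction of Lemma 3 to the $m$ bins above. Give $B'$ the same size as $B$, and perform step (a) within each class before performing step (b). As before, only the following items remain.

- The remainder of $P_0$. Its size is at most $\epsilon^2(m+1)\le\epsilon C+\frac14$.
- For each $c$, the chosen prefix of the first block of $K_c$. Its size is at most
$$(\epsilon|A\cap K_c|+1)\,2^{1-c}\le 2\epsilon\, s(A\cap K_c)+2^{1-c}.$$
These bounds sum to at most $2\epsilon C+2$.

The remaining items thus have total size at most $3\epsilon C+\frac94$. Next Fit packs them, one list after another, into at most $6\epsilon C+6$ unit bins. The resulting solution is ordered. Its rejection cost is at most $OPT_r$, and its packing cost is at most

$$(1+6\epsilon)C+6\le(1+14\epsilon)OPT_p+10,$$

since $\epsilon\le\frac12$. $\square$

## 4 Concluding remarks

Theorems 1 and 2 recover both approximation schemes of [1], with additive terms independent of $\epsilon$. Taking $\mathcal B=\{1\}$ in Theorem 2 also lowers the exponent for unit bins to $O(\epsilon^{-1}\log\epsilon^{-1})$. Hence, for all sufficiently small $\epsilon$, asymptotic ratio $1+\epsilon$ is attained in time $O(n^{\epsilon^{-2}})$, with no constant hidden in the exponent. Our schemes are not fully polynomial; for such bounds we refer to [6, 12].
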